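# Line-Up Elections: Uncontested Positions and Non-Commutative Utilitarianism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line-up election assigns candidates to positions on the basis of a score for each candidate-position pair. We allow pairs to be ineligible and ask which rules, defined for elections of all sizes, are unaffected by uncontested positions. Among symmetric rules that ignore the withdrawal of an unused pair, these are exactly the analogues of the utilitarian rule in which scores are evaluated in a totally ordered group. The group need not be commutative. Each such rule is weakly position consistent and strongly line-up enlargement monotone. If it is strongly non-wasteful, then it is also strongly monotone and strongly score Pareto optimal. Yet it maximizes an ordering of scored line-ups if and only if its group is commutative.

**Keywords:** Line-up elections, Assignment problem, Axiomatic characterization, Ordered groups.

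## 1 Introduction

A youth coach has to field three players. Cleo is the only goalkeeper and plays nowhere else, while Ann and Bea can play on either side. The coach rates them as follows.

| | Left | Right | Goal |
|---|---|---|---|
| Ann | 6 | 1 | – |
| Bea | 9 | 6 | – |
| Cleo | – | – | 8 |

The coach uses the harmonic rule, which weights the scores of a line-up by $1,\frac12,\frac13$ from best to worst. Bea plays on the left, by $13\frac13$ points to $13$. After a good match, Cleo's rating rises to 9. Now Ann plays on the left, by $14$ points to $13\frac56$. The one position where there was nothing to decide has decided the other two.

Boehmer, Bredereck, Faliszewski, Kaczmarczyk, and Niedermeier [3] introduced line-up elections and tested seven rules against seven axioms. They showed that their two harmonic rules violate monotonicity, position consistency, and line-up enlargement monotonicity. All of these counterexamples contain a position like Cleo's, with zeros in place of the dashes. This suggests two questions. Are uncontested positions the only obstacle to the three axioms? And which rules are immune to them?

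One expects the answer to the second question to be the rules that maximize a sum of transformed scores, such as the utilitarian rule and the product rule. In fact there are more, because the "sum" need not be commutative.

**Our Contributions.** We extend the model of [3] by ineligible pairs and consider rules for elections of all sizes. For each map from scores to a totally ordered group, we define a *group rule* and show that it always has a winner (Theorem 1). We then prove the following.

- A rule is symmetric, independent of withdrawals, and independent of uncontested positions if and only if it is a group rule. After normalization, the rule determines its group (Theorem 2).
- Every strongly non-wasteful group rule is strongly score Pareto optimal, strongly monotone, weakly position consistent, and strongly line-up enlargement monotone (Theorem 3).
- Conversely, a symmetric, strongly non-wasteful rule that is independent of withdrawals and weakly position consistent is a group rule up to tie-breaking (Theorem 4).
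- A group rule maximizes an ordering of scored line-ups if and only if its group is commutative. This holds if and only if the rule treats candidates and positions alike (Theorem 5).

Non-commutative rules arise already in the original model, where all pairs are eligible (Example 1). Proposition 3 gives a representation result for that model, under axioms that include a veto condition. The proofs of Theorem 4 and of the propositions are in the appendix.

## 2 Our Model

Fix a set $X\subseteq\mathbb R$ of at least two possible scores; in [3], $X=\mathbb Q$. An *election* $E$ consists of finite sets $C$ of candidates and $P$ of positions, a set of *eligible* pairs $(c,p)$, and a score $\mathrm{score}_p(c)\in X$ for each eligible pair. It is *complete* if all pairs are eligible. Candidates without an eligible pair are disregarded.

A *line-up* $\pi$ gives each position $p$ an eligible candidate $\pi_p$ and uses no candidate twice. We identify it with its set of pairs. We consider only elections that have a line-up; the election without positions has the empty one. A *rule* $f$ maps each election to a nonempty set of winning line-ups.

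An *exchange* of $\pi$ is a sequence $c_0,p_1,c_1,\dots,p_k,c_k$ with $k\ge1$ distinct positions such that $\pi_{p_i}=c_{i-1}$ and $(c_i,p_i)$ is eligible for all $i$. It must be either *open*, meaning that $c_k$ is unassigned, or *closed*, meaning that $c_k=c_0$ and $k\ge2$. Performing it gives $c_i$ to $p_i$. Its *word* is $x_1y_1\cdots x_ky_k$, where $x_i$ and $y_i$ are the old and the new score at $p_i$. We use the following standard fact about matchings.

> $(*)$ The symmetric difference of two line-ups $\pi,\sigma$ of an election splits into exchanges of $\pi$ that share no candidate or position. Their reverses are exchanges of $\sigma$.

## 3 Relation to Assignment Problems and Earlier Characterizations

The closest work is [3], which checks individual rules against axioms and gives no characterization. Jerrett et al. [8] later studied the metric distortion of line-up elections.

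Burkard et al. [4] solve assignment problems with costs in ordered *commutative* semigroups, where there is an objective to optimize. Our existence proof adapts the Hungarian method [9] and the prices of Shapley and Shubik [14] to a setting that may have no objective. Prices without additive utilities appear in the markets of Demange and Gale [6]. Multiplying group elements along cycles, and testing a condition on three paths with common ends, are ideas from the theory of gain graphs [16].

In other settings, axioms resembling ours lead to maximization. Consistency and continuity, with standard further axioms, give additively separable objectives in bargaining (Lensberg [10]) and in claims problems (Young [15]). Related independence conditions lead to optimizing mechanisms for paths (Archer and Tardos [1]) and for auctions and allocation (Mishra and Quadir [11], Nath and Sen [12]). Pivato [13] represents voting rules without continuity by means of ordered *abelian* groups. We assume neither continuity nor that line-ups are ranked at all. We know of no earlier characterization of assignment rules in which non-commutative groups arise.

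## 4 Voting Rules

An *ordered group* is a group $\Gamma$ with a total order such that $g<h$ implies $agb<ahb$ for all $a,b\in\Gamma$. We write $1$ for its identity.

**Group rules $f^\varphi$.** Let $\varphi\colon X\to\Gamma$. The *gain* of an exchange with word $x_1y_1\cdots x_ky_k$ is
$$\varphi(x_1)^{-1}\varphi(y_1)\,\varphi(x_2)^{-1}\varphi(y_2)\cdots\varphi(x_k)^{-1}\varphi(y_k).$$
The factors are multiplied in the order in which the positions take candidates from one another. Reversing an exchange inverts its gain. Starting a closed exchange elsewhere conjugates its gain, which does not affect how it compares with $1$. A line-up is *stable* if all its exchanges have gain at most $1$. The rule $f^\varphi$ returns the stable line-ups.

Fix $s_0\in X$. Replacing $\varphi$ by $\varphi(s_0)^{-1}\varphi$ changes no gain. So we may assume that $(\Gamma,\varphi)$ is *normalized*: $\varphi(s_0)=1$, and $\varphi(X)$ generates $\Gamma$.

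If $\Gamma$ is commutative, then by $(*)$ the stable line-ups are those that maximize $\prod_p\varphi(\mathrm{score}_p(\pi_p))$. This covers the following rules.

- The *utilitarian rule* uses $(\mathbb Q,+)$. The *product rule*, for positive scores, uses $(\mathbb Q_{>0},\cdot)$.
- *Leximax* uses the free abelian group with basis $(e_s)_{s\in X}$ and $\varphi(s)=e_s$. The sign of an element is that of its nonzero coefficient with the largest index. On complete elections with distinct scores, this is the max-first rule of [3].
- *Leximin* uses $\varphi(s)=-e_s$ and the smallest index instead.

For non-commutative $\Gamma$, we must first show that stable line-ups exist. Write $\omega(c,p)=\varphi(\mathrm{score}_p(c))$. *Prices* $\rho\colon C\to\Gamma$ *support* $\pi$ if

- $\rho_c\ge1$ for all $c$, with equality for unassigned $c$, and
- for each $p$, the candidate $\pi_p$ maximizes the *surplus* $\omega(c,p)\rho_c^{-1}$ among the candidates $c$ eligible for $p$.

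Let $D_\pi$ be the digraph on $C$ that has, for each eligible pair $(c,p)\notin\pi$, an arc $\pi_p\to c$ with label $\omega(\pi_p,p)^{-1}\omega(c,p)$. The label of a walk is the product of its arc labels in order. Exchanges are the cycles of $D_\pi$ and its nontrivial paths to unassigned candidates, and gains are their labels. The second condition on prices says that
$$\rho_c\,\gamma\le\rho_{c'}\quad\text{for every arc } c\to c' \text{ with label }\gamma. \tag{1}$$
An arc is *tight* if equality holds, that is, if its position gets the same surplus from both candidates.

**Lemma 1.**

(a) *A line-up is stable if and only if some prices support it.*

(b) *If $\rho$ supports $\pi$, then it supports the result of any exchange of $\pi$ with gain $1$.*

(c) *If $\rho$ supports some line-up, then it supports exactly the stable line-ups.*

*Proof.* (a) If $\rho$ supports $\pi$, then by (1) an exchange from $c_0$ to $c_k$ has gain $g\le\rho_{c_0}^{-1}\rho_{c_k}\le1$. Conversely, let $\pi$ be stable. Removing a cycle from a walk does not decrease its label. Hence there is a largest label $\rho_c$ of a walk ending in $c$, where we allow the trivial walk. These prices are at least $1$ and satisfy (1). By stability, they equal $1$ at unassigned candidates.

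(b) If $g=1$, then all arcs of the exchange are tight and $\rho_{c_0}=\rho_{c_k}$. So no surplus changes, and a candidate who becomes unassigned has price $1$.

(c) Let $\rho$ support $\pi$ and let $\sigma$ be stable. The gain $g$ of each exchange in $(*)$ satisfies $g\le1$ and $g^{-1}\le1$. Applying (b) to these exchanges in turn shows that $\rho$ supports $\sigma$. The other direction is (a). ∎

**Theorem 1.** *Every election has a stable line-up, and one can be found with polynomially many group operations and comparisons. Moreover, if an election $E'$ arises from $E$ by adding a position $p^*$, then the candidates of any stable line-up of $E$ all appear in some stable line-up of $E'$.*

*Proof.* We prove the second statement constructively. The first then follows by adding positions one at a time.

Let $\rho$ support $\pi$ in $E$; candidates who are eligible only for $p^*$ get price $1$. Call a walk in $D_\pi$ *rooted* if its first candidate $c_0$ is eligible for $p^*$. Its *value* is $\omega(c_0,p^*)$ times its label. For each $c$ that a rooted walk reaches, let $d(c)$ be the largest value of such a walk. As in Lemma 1, it is attained by a path, and Bellman–Ford iteration finds it.

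Since $E'$ has a line-up, the matching $\pi$ has an augmenting path, so some unassigned candidate is reached. Choose such a candidate $c^*$ with $b=d(c^*)$ largest, and let $Q$ be a rooted path to $c^*$ of value $b$. Set
$$\rho'_c=\max\{\rho_c,\ b^{-1}d(c)\}$$
for reached $c$, and $\rho'_c=\rho_c$ otherwise. Both $\rho$ and $b^{-1}d$ satisfy (1) on arcs that leave reached candidates, so $\rho'$ satisfies (1). Also $\rho'\ge1$, with equality at unassigned candidates by the choice of $c^*$.

For $c$ on $Q$, let $h_c$ be the label of the part of $Q$ from $c$ to $c^*$. Then $d(c)h_c=b$ and $\rho_ch_c\le\rho_{c^*}=1$. Hence $\rho'_c=h_c^{-1}$, and all arcs of $Q$ are tight for $\rho'$. Every $c$ eligible for $p^*$ satisfies $\omega(c,p^*)\le d(c)\le b\rho'_c$, so it gives $p^*$ a surplus of at most $b$. The first candidate of $Q$ gives exactly $b$.

Assign this candidate to $p^*$ and shift the assignments along $Q$. The new line-up is supported by $\rho'$ and consists of $c^*$ and the candidates of $\pi$. ∎

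**Example 1.** Let $\Gamma$ be the group of increasing affine maps of $\mathbb Q$. Its elements are pairs $(a,b)$ with $a>0$, multiplied by $(a,b)(a',b')=(aa',b+ab')$. The lexicographic order makes it an ordered group with identity $(1,0)$. Let
$$\varphi(s)=(2^{\lfloor s/5\rfloor},\,s),$$
which is strictly increasing. By $(*)$ and the first coordinate, every winner maximizes the sum of $\lfloor s/5\rfloor$ over its scores $s$. Consider two complete elections.

| $E_1$ | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $c_1$ | 3 | −8 | 4 |
| $c_2$ | 6 | 9 | −8 |
| $c_3$ | −8 | 3 | 2 |

| $E_2$ | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $c_1$ | 3 | 3 | −8 |
| $c_2$ | −8 | 9 | 4 |
| $c_3$ | 6 | −8 | 2 |

In each, the sum is maximized only by the two line-ups that avoid $-8$. Their score vectors are $(3,9,2)$ and $(6,3,4)$. In the exchange from the first to the second, the positions $p_1,p_2,p_3$ contribute $g_1=(2,3)$, $g_2=(\frac12,-3)$, and $g_3=(1,2)$. The gain is
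$$g_1g_2g_3=(1,-1)\ \text{ in }E_1,\qquad g_1g_3g_2=(1,1)\ \text{ in }E_2.$$
So the unique winner has score vector $(3,9,2)$ in $E_1$ and $(6,3,4)$ in $E_2$, although both vectors are available in both elections.

The outcome of $E_1$ survives raising the score $4$ to $4.5$. If all winners maximized a strictly increasing function $W$ of the score vector, we would get
$$W(3,9,2)\ge W(6,3,4.5)>W(6,3,4)\ge W(3,9,2).$$
Thus the rule is not even obtained from such a function by breaking ties.

## 5 Axiomatic Analysis of Voting Rules

**Independence axioms.** Our characterization uses three axioms.

**Axiom 1 (Symmetry).** Renaming the candidates and the positions renames the winners accordingly.

**Axiom 2 (Independence of withdrawals).** Suppose that some winner avoids a given pair. If this pair is made ineligible, then the new winners are exactly the old winners that avoid it.

This is a special case of Arrow's choice axiom [2]. Every OWA-rule of [3] satisfies Axioms 1 and 2. Call an eligible pair *uncontested* if it shares neither its candidate nor its position with another eligible pair.

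**Axiom 3 (Independence of uncontested positions).** If $(c,p)$ is uncontested, then the winners are exactly the winners of the election without $c$ and $p$, each extended by $(c,p)$.

**Theorem 2.** *A rule satisfies Axioms 1–3 if and only if it is a group rule. The normalized pair $(\Gamma,\varphi)$ is unique up to an isomorphism of ordered groups that respects $\varphi$.*

*Proof.* A group rule is clearly symmetric. It satisfies Axiom 3 because no exchange involves an uncontested pair. For Axiom 2, take prices that support a winner avoiding the withdrawn pair. They still support it after the withdrawal, and no position's maximum surplus changes. Lemma 1(c), applied to both elections, gives the axiom.

Conversely, let $f$ satisfy Axioms 1–3. We construct the group from the decisions of $f$ on cycles.

*Step 1: Exchanges are decided locally.* Let $\pi\in f(E)$, and let $\sigma$ be the result of an exchange $Z$ of $\pi$. Let $E_Z$ be the election that consists of the old and new pairs of $Z$. We claim that
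$$\pi|_Z\in f(E_Z),\qquad\text{and}\qquad \sigma\in f(E)\iff\sigma|_Z\in f(E_Z). \tag{2}$$
Withdraw all pairs outside $\pi\cup\sigma$, one at a time. By Axiom 2, $\pi$ keeps winning and the status of $\sigma$ does not change. The pairs outside $Z$ are now uncontested, so Axiom 3 gives (2).

*Step 2: Signs of words.* Let $w$ be a word over $X$ of even length at least four. Let $E(w)$ be the election whose eligible pairs form one cycle, with scores that spell $w$ starting from a candidate. It has two line-ups: the *odd* one uses the odd-numbered letters and the *even* one uses the others. Put $\operatorname{sgn}(w)=1$ if only the even line-up wins, $-1$ if only the odd one wins, and $0$ if both win. By Axiom 1, this is well defined. Writing $\bar w$ for the reverse of $w$, Axiom 1 also gives
$$\operatorname{sgn}(\bar w)=-\operatorname{sgn}(w),\qquad \operatorname{sgn}(\alpha\beta)=\operatorname{sgn}(\beta\alpha)\ \text{ for }\alpha,\beta\text{ of even length}. \tag{3}$$
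By (2), a closed exchange of a winner has sign at most $0$, with equality exactly when its result also wins.

*Step 3: Transitivity.* Take three words of odd length, at most one of them of length one. For two of them, write $u\preceq v$ if $\operatorname{sgn}(u\bar v)\ge0$. This relation is complete by (3). We claim that it is a weak order on the three words.

Join one candidate to one position by three internally disjoint paths of eligible pairs that spell the three words. This election has exactly three line-ups. The line-up $\tau_u$ uses the odd-numbered pairs on the path of $u$ and the even-numbered pairs on the other two paths. A closed exchange with word $u\bar v$ leads from $\tau_u$ to $\tau_v$.

By Step 2, the words of the winners are equivalent to one another and strictly above the words of the losers. There are at most two losers, so the claim follows.

*Step 4: Cancellation.* If $\alpha\beta$ has even length at least four and $z\in X$, then
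$$\operatorname{sgn}(\alpha zz\beta)=\operatorname{sgn}(\alpha\beta). \tag{4}$$
To see this, rotate both words by an even number of letters so that they become $u\bar v$ and $s\bar v$. Here $s\in X$, the word $v$ has odd length at least three, and $u=szz$ if $\alpha$ has odd length and $u=zzs$ otherwise.

The word $szzs$ equals its reverse, and $zzss$ is an even rotation of its reverse. By (3), $\operatorname{sgn}(us)=0$ in both cases. So $u$ and $s$ are equivalent in the weak order on $u,s,v$, and they compare with $v$ in the same way. This proves (4).

*Step 5: The group.* Identify words that differ by insertions and deletions of doubled letters $zz$. The classes form a group under concatenation, in which reversal gives the inverse. Let $G$ be the subgroup of classes of words of even length.

For $g\in G$, let $\operatorname{sgn}(g)$ be the sign of any representative of length at least four. This is well defined by (4): two representatives are linked by insertions and deletions, and prefixing $s_0s_0s_0s_0$ keeps all intermediate words long enough.

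Let $K=\{g\in G:\operatorname{sgn}(g)\ge0\}$. By (3), $K$ is invariant under conjugation in $G$, and $K\cup K^{-1}=G$. It is also closed under multiplication. Indeed, given $g,h\in K$, choose an odd word $v$ and odd words $u,r$ that represent $gv$ and $h^{-1}v$, all of length at least three. Then $u\bar v$, $v\bar r$, and $u\bar r$ represent $g$, $h$, and $gh$. So $u\preceq v\preceq r$, and Step 3 gives $gh\in K$.

It follows that $N=K\cap K^{-1}$ is a normal subgroup of $G$, and that $\Gamma=G/N$ is an ordered group under
$$gN\le hN\iff g^{-1}h\in K.$$
Define $\varphi(s)=(s_0s)N$. Then $\varphi(x)^{-1}\varphi(y)=(xs_0s_0y)N=(xy)N$, so an exchange with word $w$ has gain $wN$. By Step 2, the following holds for closed exchanges.

> $(**)$ An exchange of a winner of $f$ has gain at most $1$, with equality exactly when its result also wins.

*Step 6: Open exchanges.* Let $Z=c_0,p_1,\dots,p_k,c_k$ be an open exchange of a winner, with word $w$. The line-ups of $E_Z$ are $\tau_0,\dots,\tau_k$, where $\tau_j$ omits $c_j$. By (2), $\tau_k$ wins, and it suffices to prove $(**)$ for the exchange from $\tau_k$ to $\tau_0$ in $E_Z$.

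Add a candidate $c^\circ$ and a position $p^\circ$ for which $c_0,\dots,c_k,c^\circ$ are eligible, all with score $s_0$. The line-ups of the new election are
$$\tau_j'=\tau_j\cup\{(c_j,p^\circ)\}\qquad\text{and}\qquad\tau_j^\circ=\tau_j\cup\{(c^\circ,p^\circ)\}.$$
These two differ by an exchange at one position between two candidates with equal scores. By (2) and Axiom 1, $\tau'_j$ wins if and only if $\tau^\circ_j$ does.

In particular, some winner uses $(c^\circ,p^\circ)$. Withdraw the other pairs of $p^\circ$. Axioms 2 and 3 then show that $\tau_j^\circ$ wins if and only if $\tau_j\in f(E_Z)$. Hence $\tau'_j$ wins if and only if $\tau_j\in f(E_Z)$. Finally, a closed exchange with word $ws_0s_0$ leads from $\tau'_k$ to $\tau'_0$, and it has the same gain as $Z$. So $(**)$ holds for $Z$.

*Step 7: Conclusion.* By $(**)$, $f(E)\subseteq f^\varphi(E)$. Let $\sigma\in f^\varphi(E)$ and choose $\pi\in f(E)$. Both are stable, so all exchanges in $(*)$ have gain $1$. Performing them in turn and using $(**)$ gives $\sigma\in f(E)$.

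For uniqueness, let $(\Gamma',\varphi')$ be any normalized pair that represents $f$. Doubled letters cancel in gains, so taking the gain of a word defines a homomorphism $G\to\Gamma'$. It maps $s_0s$ to $\varphi'(s)$ and is therefore onto. The elections $E(w)$ show that $K$ is the preimage of $\{g:g\ge1\}$. Thus its kernel is $N$, and it induces the required isomorphism. ∎

No axiom can be dropped. A utilitarian rule with unequal position weights violates only Axiom 1. Returning all score Pareto optimal line-ups violates only Axiom 2. The harmonic rule violates only Axiom 3.

**Efficiency and voting axioms.** We recall five properties from [3].

- *Strong non-wastefulness:* In no winner can the score of a position be raised by using an unassigned candidate.
- *Strong score Pareto optimality:* No line-up scores at least as high as a winner at all positions and higher at one.
- *Strong monotonicity:* Raising the score of a pair used by a winner keeps it winning and creates no new winners.
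- *Weak position consistency:* Let $P=P'\cup P''$, and let $\pi'$ and $\pi''$ win the elections restricted to $P'$ and $P''$. If $\pi'\cup\pi''$ is a line-up, then it wins.
- *Strong line-up enlargement monotonicity:* When a position is added, the candidate set of each old winner is contained in that of some new winner, and that of each new winner contains that of some old winner.

**Theorem 3.** *Every group rule $f^\varphi$ is weakly position consistent and strongly line-up enlargement monotone. It is strongly non-wasteful if and only if $\varphi$ is strictly increasing. In that case, it is also strongly score Pareto optimal and strongly monotone.*

*Proof.* *Position consistency.* Put $L=P'\setminus P''$ and $R=P''\setminus P'$, and consider an exchange of $\pi'\cup\pi''$. If it avoids $R$ or $L$, then it is an exchange of $\pi'$ or $\pi''$, so its gain is at most $1$.

Otherwise, cut it just before each position of $L\cup R$ whose nearest predecessor in $L\cup R$ lies in the other of the two sets. For a closed exchange, take predecessors cyclically and start at a cut. Each piece meets exactly one of $L$ and $R$. A piece that meets $L$ ends at a candidate who is unassigned or is assigned to a position in $R$. It is therefore an open exchange of $\pi'$. Likewise, a piece that meets $R$ is an open exchange of $\pi''$. All pieces have gain at most $1$, and so does their product.

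*Enlargement.* The first half is Theorem 1. For the second, let $\pi'$ be a new winner, and choose an old winner $\pi$ that agrees with it at as many positions as possible. Suppose that $c_0$ appears in $\pi$ but not in $\pi'$. Let $p_i$ be the position of $c_{i-1}$ in $\pi$, and let $c_i=\pi'_{p_i}$, continuing until $c_i$ is unassigned in $\pi$. This is an open exchange of $\pi$ whose reverse is an open exchange of $\pi'$. Its gain is therefore $1$. By Lemma 1, performing it gives an old winner that agrees with $\pi'$ at more positions, a contradiction.

*Efficiency.* Elections with one position and two candidates show that strong non-wastefulness requires $\varphi$ to be strictly increasing. Conversely, let $\varphi$ be strictly increasing and let $\sigma$ dominate $\pi$. In some exchange from $(*)$, all factors $\varphi(x_i)^{-1}\varphi(y_i)$ are at least $1$ and one is larger. So $\pi$ is not stable. This proves Pareto optimality, which implies non-wastefulness.

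*Monotonicity.* Let $\rho$ support $\pi$, and raise the score of $(\pi_p,p)$. Then $\rho$ still supports $\pi$, and $\pi_p$ is now the only candidate of maximum surplus at $p$. Every line-up that $\rho$ supports now was supported before, so Lemma 1(c) completes the proof. ∎

Theorems 2 and 3 answer our first question for symmetric, strongly non-wasteful rules that are independent of withdrawals. If such a rule violates one of these axioms, then it can be swayed by an uncontested position.¹ There is also a converse, in which position consistency replaces Axiom 3.

**Theorem 4.** *Let $f$ be a strongly non-wasteful, weakly position consistent rule that satisfies Axioms 1 and 2. Then there is a group rule with strictly increasing $\varphi$ such that $f(E)\subseteq f^\varphi(E)$ for all $E$. If $X=\mathbb Q$, then every election has arbitrarily small perturbations on which both rules have the same unique winner.*

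¹ An example is the egalitarian rule with ties broken by summed score, which is stated to be strongly monotone in [3]. Give candidates $a,b,c$ the score rows $(2,1,0)$, $(5,2,0)$, $(0,0,1)$. The unique winner is $(b,a,c)$. After raising the last score of $c$ to $2$, it is $(a,b,c)$. By Theorem 3, leximin repairs this.

**Commutativity.** View a line-up as a set of triples (candidate, position, score). Call a rule *maximizing* if there is a weak order on such sets whose best available elements are always exactly the winners. The order may depend on names and need not be additive.

Call a symmetric rule *self-dual* if, in elections with equally many candidates and positions, interchanging the roles of the two sides leaves the winning sets of pairs unchanged.

**Theorem 5.** *For a normalized pair $(\Gamma,\varphi)$, the following are equivalent:*

(a) *$\Gamma$ is commutative.*

(b) *$f^\varphi$ is maximizing.*

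(c) *$f^\varphi$ is self-dual.*

*Proof.* If $\Gamma$ is commutative, then $f^\varphi$ maximizes the product of the values of $\varphi$. This gives (b) and (c).

For the converses, let $t_0=s_0$ and take any $t_1,t_2\in X$. With indices modulo 3, set
$$\mathrm{score}_{p_i}(c_i)=\mathrm{score}_{p_i}(c_{i+1})=t_i,\qquad \mathrm{score}_{p_i}(c_{i+2})=t_{i+1}.$$
Let $\pi^k$ assign $c_{i+k}$ to $p_i$, and let $H_k$ be the election whose eligible pairs are $\pi^k\cup\pi^{k+1}$. Its only line-ups are $\pi^k$ and $\pi^{k+1}$. For $k=0,1,2$, the exchanges from $\pi^k$ to $\pi^{k+1}$ have the words
$$t_0t_0t_1t_1t_2t_2,\qquad t_0t_1t_1t_2t_2t_0,\qquad t_1t_0t_2t_1t_0t_2.$$
Their gains are $1$, $1$, and the commutator $\varphi(t_1)^{-1}\varphi(t_2)^{-1}\varphi(t_1)\varphi(t_2)$. Since $\varphi(X)$ generates $\Gamma$, it suffices to show that both line-ups of $H_2$ win.

Under (b), the ties in $H_0$ and $H_1$ make $\pi^0,\pi^1,\pi^2$ equivalent in the weak order, so $H_2$ is tied. Under (c), rotate the six-cycle $H_2$ by three steps. This preserves the scores, interchanges candidates and positions, and interchanges the two line-ups. Again $H_2$ is tied. ∎

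**Special cases.** Two familiar requirements lead back to familiar rules. A rule is *continuous* if a losing line-up still loses after all sufficiently small changes of the scores. It is *ordinal* if its winners are unchanged by every strictly increasing transformation applied to all scores of an election.

**Proposition 1.** *Let $X$ be a real interval. A strongly non-wasteful rule is continuous and satisfies Axioms 1–3 if and only if it returns the maximizers of $\sum_p\varphi(\mathrm{score}_p(\pi_p))$ for some continuous, strictly increasing $\varphi\colon X\to\mathbb R$.*

The next statement parallels a theorem of d'Aspremont and Gevers [5] on welfare orderings.

**Proposition 2.** *Let $X=\mathbb Q$, and let $f$ be an ordinal, strongly non-wasteful rule that satisfies Axioms 1–3. On elections with pairwise distinct scores, $f$ is either always leximax or always leximin.*

Ineligible pairs can be dispensed with if low scores can play their role.

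**Proposition 3.** *Let $f$ be a symmetric rule defined on the complete elections of all sizes. Suppose that the following hold.*

(i) *Lowering a score that a winner does not use keeps it winning and creates no new winners.*

(ii) *If some winners use $(c,p)$, then their restrictions are exactly the winners after deleting $c$ and $p$. If some winners omit $c$, then they are exactly the winners after deleting $c$.*

(iii) *(Veto) If some line-up avoids a set of pairs, then the scores of these pairs can be changed so that some winner avoids them.*

*Then $f$ is the restriction of a group rule to complete elections.*

## 6 Discussion

The utilitarian rule performs best in the axiomatic comparison of [3]. Our results show that, apart from score consistency, its properties in that comparison do not depend on there being a welfare to maximize. It suffices that improvements can be composed and cancelled along an exchange. Commutativity is a separate requirement, equivalent to treating the two sides of the election alike.

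We leave three questions open. First, Theorem 2 needs symmetry, so it excludes the fixed-order rule of [3]. Is there a similar description without symmetry between positions? Second, we do not have a characterization for complete elections without the veto condition, which the max-first rule violates. Third, Theorem 5 ties non-commutativity to the difference between candidates and positions. Does it also occur for other two-sided constraints, such as the intersection of two matroids?

## Appendix: Missing Proofs

Throughout, write $\delta(x,y)=\varphi(x)^{-1}\varphi(y)$.

**Proof of Theorem 4.** For a finite multiset $U$ of scores, let $E+U$ be the election $E$ with one new uncontested pair for each element of $U$. Let $f_U(E)$ be the set of winners of $E+U$, restricted to $E$. By symmetry, the names of the new candidates and positions do not matter.

Weak position consistency gives $f_U(E)\subseteq f_{U'}(E)$ whenever $U\subseteq U'$. Define $f^*(E)=\bigcup_Uf_U(E)$, which contains $f(E)$. Since $E$ has finitely many line-ups, there is a $U_0$ with $f^*(E)=f_U(E)$ for all $U\supseteq U_0$.

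The rule $f^*$ is symmetric and strongly non-wasteful. It inherits Axiom 2, since we may choose one $U$ that is large enough for both elections involved. It satisfies Axiom 3, since adding an uncontested pair to $E$ amounts to enlarging $U$. By Theorems 2 and 3, $f^*=f^\varphi$ for a strictly increasing $\varphi$.

Now let $X=\mathbb Q$. If $f^\varphi$ has two winners, then some exchange has gain $1$. Each pair of an exchange contributes exactly once to its gain, and $\varphi$ is injective. So if all but one of its scores are fixed, at most one value of the last score gives gain $1$.

Draw each score independently and uniformly from $n$ rationals close to its original value. Each of the finitely many exchanges has gain $1$ with probability at most $1/n$. For large $n$, some draw has a unique winner under $f^\varphi$, which is then also the unique winner under $f$. ∎

**Proof of Proposition 1.** The stated sums clearly define continuous group rules. Conversely, by Theorems 2 and 3, the rule is $f^\varphi$ for a normalized pair with strictly increasing $\varphi$.

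Let $g>1$ be the gain of a word $w$, and let $s\in X$. The odd line-up loses in $E(wss)$. By continuity, it also loses in $E(wst)$ and $E(wts)$ for all $t$ close to $s$. For such $t$,
$$g^{-1}<\delta(s,t)<g. \tag{5}$$
The set $H=\{h: g^{-n}<h<g^n\text{ for some }n\ge1\}$ is a subgroup of $\Gamma$. Hence $\delta(s,t)\in H$ defines an equivalence relation on $X$, and by (5) its classes are open. As $X$ is connected, there is only one class. So $\varphi(X)\subseteq H$ and $H=\Gamma$.

Thus $\Gamma$ is Archimedean: for every $g>1$, each element lies below some power of $g$. Hölder's theorem (see [7]) states that every Archimedean ordered group is order-isomorphic to a subgroup of $(\mathbb R,+)$. We may therefore take $\varphi$ to be real-valued. The subgroup is uncountable and hence dense, so $g$ in (5) can be arbitrarily small. This shows that $\varphi$ is continuous. ∎

**Proof of Proposition 2.** Again $f=f^\varphi$ with strictly increasing $\varphi$. For $x<y<z$, the election $E(yxyz)$ determines how $\delta(x,y)$ compares with $\delta(y,z)$. Since $f$ is ordinal, the comparison is the same for all such triples. It cannot be an equality, because $\delta(y,z)$ is strictly increasing in $z$.

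Suppose that $\delta(x,y)<\delta(y,z)$ always. Split $[y,z]$ into $n$ consecutive intervals. Their values of $\delta$ increase from left to right, and all exceed $\delta(x,y)$. Hence
$$\delta(x,y)^n<\delta(y,z)\quad\text{for all }n\ge1. \tag{6}$$
Consider an exchange with distinct scores, of which $z$ is the largest and $y$ the second largest. Choose $x$ below all its scores. We may compute the gain with $\delta(y,\cdot)$ in place of $\varphi$. It is then conjugate to $\delta(y,z)^{\pm1}h$, where the exponent is positive exactly when $z$ is a new score, and $h$ is a product of elements between $\delta(x,y)^{-1}$ and $\delta(x,y)$.

By (6), the gain exceeds $1$ exactly when $z$ is a new score. The same holds for leximax, so the two rules have the same stable line-ups.

If instead $\delta(x,y)>\delta(y,z)$ always, then splitting $[x,y]$ gives $\delta(y,z)^n<\delta(x,y)$. Apply the same argument to the two smallest scores of an exchange. Its gain exceeds $1$ exactly when its smallest score is an old one, as for leximin. ∎

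**Proof of Proposition 3.** Let $E$ be an election that may have ineligible pairs. Call a complete election $\hat E$ a *good completion* of $E$ if it arises by giving scores to these pairs and some winner of $\hat E$ is a line-up of $E$. One exists by (iii). Let $\bar f(E)$ be the set of winners of $\hat E$ that are line-ups of $E$.

By (i), this set does not change when the added scores are lowered. Any two good completions can be lowered to their entrywise minimum, so $\bar f$ is well defined. It is symmetric and agrees with $f$ on complete elections.

By the second part of (ii), candidates without an eligible pair do not affect $\bar f$. By the first part, $\bar f$ satisfies Axiom 3. Finally, suppose that a line-up in $\bar f(E)$ avoids a pair. Then $\hat E$ is also a good completion of the election in which this pair is withdrawn, which gives Axiom 2. By Theorem 2, $\bar f$ is a group rule. ∎
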